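# WINDOWED RECONSTRUCTION FROM SPIKE TRAINS OF BOUNDED OVERLAP IS STABLE WITHOUT ANY CONDITIONING ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spike code is useful in real time only if each spike can be decoded from its recent context. Chattopadhyay and Banerjee proposed a decoder that orthogonalizes each spike against the preceding $w$ spikes, and analyzed it for uniformly independent spike trains. This paper asks what that decoder does when the independence fails. We assume only that spikes more than $d$ positions apart are orthogonal, so the Gram matrix may even be singular. For any such train of $N$ spikes, the linear map from signal to reconstruction has norm at most $d+2\sqrt{2d}+4$, whatever the window. Its eigenvalues on the span of the spikes satisfy $\sum_j(\sqrt{\lambda_j}-1)^2\le 2dN/(w+d+1)$. Over this class, both bounds are asymptotically sharp as $d\to\infty$, for every $w$. For a signal in the span, the squared errors summed over all window sizes are $O(d^3)$ times the squared norm of its coefficients. For untruncated gammatone kernels, an analogous eigenvalue bound holds at every spike rate.

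## I. Introduction

Sensory neurons with similar tuning often fire at nearly the same time, so a population code can be highly redundant. In the framework of Chattopadhyay and Banerjee [1], each spike reports the inner product of the stimulus with a shifted kernel. The optimal reconstruction is the projection onto the span of those kernels, and redundancy makes the associated Gram matrix ill-conditioned.

The remedy in [1] is to run Gram–Schmidt within a sliding window. The Windowing Theorem of [1] shows that a single windowed update approaches the exact update geometrically as the window grows. It assumes that every spike stays a fixed distance from the span of all the others. This assumption is not derived from the encoder, and [1] itself exhibits a regular train of sine cycles for which it fails.

It is therefore natural to ask what the window guarantees by itself. Without independence, the windowed updates can be far from the exact ones and far from mutually orthogonal. As many as $w+d+1$ of them are active at one instant. Can they accumulate, so that a longer window gives an ever worse decoder? We show that they cannot. The individual updates may be wrong, but their errors largely cancel.

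**Related Work and Contribution:** In matrix terms, the windowed decoder is the Vecchia approximation [2], or the factorized sparse approximate inverse [3], with a banded pattern. This approximation minimizes Kaporin's condition number [4], or equivalently a Kullback–Leibler divergence [5], and solution errors can be bounded through that quantity [6]. However, the quantity is unbounded over matrices of a given bandwidth. Estimates from the decay of inverses of banded matrices [7], [8] also depend on conditioning. Convergence results free of conditioning are known for M- and H-matrices [3]. These include the positive definite case $d=1$, but not general banded matrices with $d\ge2$. We know of no earlier bounds of the kind below for that class.

The contributions are as follows. The first three assume only bounded overlap.

1) Section IV bounds the norm of the decoder by $d+O(\sqrt d)$.
2) Section V shows that its spectrum concentrates at 1 at the rate $d/w$.
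3) Section VI bounds the error for an individual signal, summed over window sizes.
4) Section VII treats untruncated gammatones, replacing $d$ by a dimension determined by the kernels.
5) Section VIII gives lower bounds for the first three results.

## II. Coding

We use the encoder of [1]. There are $m$ real kernels $\Phi^1,\dots,\Phi^m$ of unit $L^2$ norm. The $k$th spike, emitted by kernel $j_k$ at time $t_k$, is identified with the function $\phi_k(t)=\Phi^{j_k}(t_k-t)$. It supplies the threshold value $T_k=\langle X,\phi_k\rangle$ of the input $X$. Spikes are sorted by time.

**Notation:**

- $N$ is the number of spikes. We put $\phi_k=0$ for $k\notin[1,N]$.
- $\mathcal P_{[i,k]}$ is the orthogonal projection onto the span of $\phi_i,\dots,\phi_k$. It is zero if $i>k$. We write $\mathcal P=\mathcal P_{[1,N]}$.
- $P$ is the Gram matrix of the spikes.
- $|a|$ is the Euclidean norm of a coefficient vector.
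- $w\ge0$ is the window size, and $L=w+d+1$.

**Assumption (Bounded Overlap).** For an integer $d\ge1$, we have $\langle\phi_i,\phi_k\rangle=0$ whenever $|i-k|>d$.

**Justification:** In [1] the kernels are supported on $[0,\tau]$. A sufficiently large after-hyperpolarization of duration $\delta$ keeps the spikes of each neuron more than $\delta/2$ apart. The assumption then holds with $d=m\lceil2\tau/\delta\rceil$ for every admissible input.

A sequence of unit vectors in a real Hilbert space that satisfies the assumption is called a *$d$-local train*. Outside Section VII we use no other property of the encoder.

## III. Decoding

The optimal reconstruction is $X^*=\mathcal PX$. The windowed decoder uses the vectors

$$\phi^\perp_{n,w}=\phi_n-\mathcal P_{[n-w,n-1]}\phi_n .$$

Let $\mathcal N$ be the set of $n$ with $\phi^\perp_{n,w}\ne0$. The remaining spikes contribute no update. For $n\in\mathcal N$, define the *innovation* $u_n=\phi^\perp_{n,w}/\|\phi^\perp_{n,w}\|$. After all spikes have been processed, the iteration of [1] returns

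$$D_wX=\sum_{n\in\mathcal N}\langle X,u_n\rangle u_n. \tag{1}$$

Fix expansions $u_n=\sum_kU_{nk}\phi_k$, with $U_{nk}=0$ unless $k\in[n-w,n]\cap[1,N]$. Then $\langle X,u_n\rangle=\sum_kU_{nk}T_k$, so (1) is computable from the code.

The Gram matrix of the innovations is $\Gamma=UPU^T$. It is positive semidefinite with unit diagonal, and we denote its eigenvalues by $\lambda_j$. By induction on $n$, the innovations span the same space as the spikes. The eigenvalues of $D_w$ on that space are thus the nonzero $\lambda_j$.

When $P$ is invertible, $\Gamma$ is exactly the preconditioned matrix of [3]. Theorems 1 and 2 therefore apply, after diagonal scaling, to every real positive definite matrix of bandwidth $d$.

## IV. Stability of the Windowed Reconstruction

**Theorem 1 (Stability Theorem).** *For every $d$-local train and every $w\ge0$,*

$$\|D_w\|\le\kappa_d:=\min\{2d+2,\ d+2\sqrt{2d}+4\}.$$

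**Import and Proof Idea:** Counting overlapping innovations gives only $w+d+1$. The theorem removes $w$ from this bound. The reason is that any $L$ consecutive innovations have a Gram matrix with at most $d$ eigenvalues below 1. Since the eigenvalues average to 1, their total excess over 1 is at most $d$. This trade between the two ends of the spectrum is in the spirit of Hoffman's bound [9]. Two lemmas establish it, and a grouping argument then covers the whole train.

For $a\in\mathbb R^{\mathcal N}$, write

$$Y=Y(a)=\sum_na_nu_n,\qquad x_k=\sum_na_nU_{nk},\qquad Y_{<c}=\sum_{k<c}x_k\phi_k .$$

Thus $Y=\sum_kx_k\phi_k$ and $\|Y\|^2=a^T\Gamma a$.

**Lemma 1.** *For any train, and any integers $c_n\in[n-w,n]$,*

$$\|Y\|^2=|a|^2+2\sum_na_n\langle u_n,Y_{<c_n}\rangle. \tag{2}$$

**Proof:** The vector $u_n$ is orthogonal to $\phi_{n-w},\dots,\phi_{n-1}$. Hence

$$\langle u_n,Y_{<c_n}\rangle=\langle u_n,Y_{<n-w}\rangle=\sum_la_l\Big\langle u_n,\sum_{k<n-w}U_{lk}\phi_k\Big\rangle .$$

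For $l\ge n$, the inner sum is zero. For $l<n$, it differs from $u_l$ by a combination of spikes with indices in $[n-w,n-1]$, which is orthogonal to $u_n$. Therefore

$$\langle u_n,Y_{<c_n}\rangle=\sum_{l<n}a_l\langle u_n,u_l\rangle,$$

and (2) is the expansion of $\|\sum_n a_nu_n\|^2$. $\square$

For $i\in\mathbb Z$, put $K_i=\mathcal N\cap[i,i+L-1]$, and let $\Gamma_i$ be the principal submatrix of $\Gamma$ on $K_i$. Let $V_i$ be the space of vectors $a$ supported on $K_i$ for which

$$x_i=x_{i+1}=\dots=x_{i+d-1}=0 .$$

Let $H_i$ be the span of $\phi_{i+d},\dots,\phi_{i+L-1}$.

**Lemma 2.** *For a $d$-local train the following hold.*

*(a) If $a\in V_i$, the projection of $Y(a)$ onto $H_i$ has norm at least $|a|$.*

*(b) The positive eigenvalues of $\Gamma_i-I$ sum to at most $d$.*

**Proof:** (a) Write $Y=Y^-+Y^+$ with $Y^-=Y_{<i}$. Then $Y^+\in H_i$, and bounded overlap gives $Y^-\perp H_i$. So $Y^+$ is the projection in question.

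If $n\in K_i$, then $n\ge i$ and $n-w\le i+d$. We can therefore choose $c_n\in[n-w,n]\cap[i,i+d]$. Because $a\in V_i$, each such choice gives $Y_{<c_n}=Y^-$. Lemma 1 yields

$$\|Y\|^2=|a|^2+2\langle Y,Y^-\rangle=|a|^2+2\|Y^-\|^2 .$$

Subtracting $\|Y^-\|^2$, we obtain

$$\|Y^+\|^2=|a|^2+\|Y^-\|^2. \tag{3}$$

(b) By (a), $\Gamma_i-I$ is nonnegative on a subspace of codimension at most $d$. It thus has at most $d$ negative eigenvalues. Each is at least $-1$, because $\Gamma_i$ is positive semidefinite. Since $\operatorname{tr}(\Gamma_i-I)=0$, the claim follows. $\square$

**Proof of Theorem 1:** We must show that $\|Y(a)\|^2\le\kappa_d|a|^2$. By continuity, assume that every $a_n$ is nonzero.

Partition $\mathcal N$ into nonempty groups $G$. Let $a_G$ be $a$ with the entries outside $G$ set to zero, and define

$$q_G=\frac{\|Y(a_G)\|^2}{|a_G|^2},\qquad Q=\max_i\sum_{G:\,G\cap K_i\ne\emptyset}q_G .$$

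We first show that every partition satisfies

$$\|Y(a)\|^2\le Q|a|^2. \tag{4}$$

Apply ordinary Gram–Schmidt to the spikes. This gives an orthonormal basis $(e_i)$ of their span, indexed by those $i$ for which $\phi_i$ is not in the span of its predecessors. We have $\langle\phi_k,e_i\rangle=0$ for $k<i$ by construction, and for $k>i+d$ by bounded overlap. Hence $\langle u_n,e_i\rangle=0$ unless $n\in K_i$. By Cauchy–Schwarz,

$$\langle Y(a),e_i\rangle^2\le Q\sum_{G:\,q_G>0}\frac{\langle Y(a_G),e_i\rangle^2}{q_G}.$$

Summing over $i$ proves (4). We now use two partitions.

*Blocks of equal length.* Take the nonempty sets $K_{1+pL}$, $p\ge0$. Lemma 2(b) gives $q_G\le d+1$. Each $K_i$ meets at most two groups, so $Q\le2d+2$.

*Greedy groups.* Fix $\theta>1$. Scan $\mathcal N$ in increasing order, and close the current group as soon as $q_G\ge\theta$. Every group, except possibly the final one, then has $q_G\ge\theta$.

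Every group also has $q_G\le\theta+1$. Indeed, a singleton has $q_G=1$. Otherwise, removing its last element $n$ leaves a set $G'$ with $q_{G'}<\theta$, and

$$\|Y(a_G)\|\le\sqrt\theta\,|a_{G'}|+|a_n|\le\sqrt{\theta+1}\,|a_G| .$$

Consider the groups that meet a given $K_i$, and set aside the first and the last. The others lie inside $K_i$ and have $q_G\ge\theta$. Their vectors $a_G/|a_G|$ are orthonormal, so Lemma 2(b) gives $\sum(q_G-1)\le d$ over these groups. In particular, there are at most $d/(\theta-1)$ of them. Restoring the two groups set aside,

$$Q\le d+\frac d{\theta-1}+2(\theta+1).$$

The choice $\theta=1+\sqrt{d/2}$ gives $Q\le d+2\sqrt{2d}+4$. $\square$

When $P$ is Toeplitz, as for one neuron firing periodically, the theorem becomes a bound on orthogonal polynomials. Like the bounds for Jacobi polynomials in [10], it is uniform in the degree of the orthogonal polynomial.

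**Corollary 1.1.** *Let $f\not\equiv0$ be an even, nonnegative trigonometric polynomial of degree at most $d$. The orthonormal polynomials $p_w$ of the measure $f(\omega)\,d\omega/2\pi$ on the unit circle satisfy $f(\omega)|p_w(e^{\mathrm i\omega})|^2\le\kappa_d$ for all $w$ and $\omega$.*

**Proof:** Scale $f$ to have mean 1 and take $\phi_k=e^{\mathrm ik\omega}$ in $L^2(f\,d\omega/2\pi)$. These vectors have real inner products and form a $d$-local train. For $n>w$ we have $u_n=e^{\mathrm i(n-w)\omega}p_w(e^{\mathrm i\omega})$. The Gram matrix of these innovations is Toeplitz with symbol $f|p_w|^2$. As $N\to\infty$, its norm tends to the maximum of the symbol. $\square$

## V. Approximation of the Optimal Decoder

The optimal decoder has every eigenvalue on the span equal to 1. The next theorem shows that a long window achieves nearly this in most directions.

**Theorem 2 (Spectral Concentration Theorem).** *For every $d$-local train and every $w\ge0$,*

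$$\sum_j\big(\sqrt{\lambda_j}-1\big)^2\le\frac{2dN}{w+d+1}. \tag{5}$$

**Import and Proof Idea:** For $0<\epsilon\le1$, all but at most $2dN/(\epsilon^2L)$ eigenvalues lie in $[(1-\epsilon)^2,(1+\epsilon)^2]$. The window therefore needs only to be large compared with $d$. Combining (5) with Theorem 1 also gives the Hilbert–Schmidt bound

$$\|D_w-\mathcal P\|_{\mathrm{HS}}^2\le 2(1+\sqrt{\kappa_d})^2\,dN/L .$$

The proof applies Lemma 2(a) on disjoint blocks to bound $\sum_j\sqrt{\lambda_j}$ from below.

**Proof:** Put $i_p=1-d+pL$ for $p\ge0$. The sets $K_{i_p}$ partition $\mathcal N$, so the spaces $V_{i_p}$ are mutually orthogonal.

The conditions defining $V_{i_p}$ concern the indices $k\in[pL-d+1,pL]$, and are vacuous for $k\notin[1,N]$. These are the last $d$ indices of each period of length $L$, so at most $dN/L$ of them lie in $[1,N]$. Hence

$$\sum_p\dim V_{i_p}\ge|\mathcal N|-dN/L .$$

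The spaces $H_{i_p}$ are also mutually orthogonal, since their spanning spikes are more than $d$ positions apart.

Take the singular value decomposition of the map that sends $a\in V_{i_p}$ to the projection of $Y(a)$ onto $H_{i_p}$. By Lemma 2(a), it gives an orthonormal basis $(a^{(\nu)})$ of $V_{i_p}$ and orthonormal vectors $h^{(\nu)}\in H_{i_p}$ with

$$\langle Y(a^{(\nu)}),h^{(\nu)}\rangle\ge1 .$$

Collected over all $p$, both families remain orthonormal. The sum of these inner products is therefore at most the trace norm of $a\mapsto Y(a)$, which is $\sum_j\sqrt{\lambda_j}$. Thus $\sum_j\sqrt{\lambda_j}\ge|\mathcal N|-dN/L$. Finally, $\sum_j\lambda_j=|\mathcal N|$, and so

$$\sum_j(\sqrt{\lambda_j}-1)^2=2|\mathcal N|-2\sum_j\sqrt{\lambda_j}\le 2dN/L .\qquad\square$$

## VI. Convergence for an Individual Signal

The spikes depend on the input, so the input might lie in one of the exceptional directions of Theorem 2. The following estimate holds for every pair of signal and train, and is unaffected by this dependence.

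**Theorem 3 (Summability Theorem).** *For every $d$-local train and every $Z=\sum_k\alpha_k\phi_k$,*

$$\sum_{w=0}^\infty\|D_wZ-Z\|^2\le4\kappa_d\,d^2\,|\alpha|^2. \tag{6}$$

**Import and Proof Idea:** All window sizes share one error budget, so a given signal can be reconstructed badly by only a limited number of them. We express the error through the forward and backward innovations of linear prediction theory. Theorem 1 controls these for a fixed $w$. When one endpoint is fixed and $w$ varies, they are exactly orthogonal.

**Proof:** For $n\in\mathbb Z$, define the orthogonal projections

$$F_{n,w}=\mathcal P_{[n-w,n]}-\mathcal P_{[n-w,n-1]},\qquad B_{n,w}=\mathcal P_{[n-w,n]}-\mathcal P_{[n-w+1,n]} .$$

For fixed $w$, only finitely many of the projections on the right are nonzero. Shifting the summation index gives

$$D_w=\sum_nF_{n,w}=\sum_nB_{n,w},\qquad \sum_{n\le k}F_{n,w}=\mathcal P_{[k-w,k]}+\sum_{c<k}B_{c,w}. \tag{7}$$

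Also $F_{n,w}\phi_k=0$ for $k<n\le k+w$. It follows that

$$D_w\phi_k-\phi_k=\sum_{c<k}B_{c,w}\phi_k+\sum_{c\ge k}F_{c+w+1,w}\phi_k .$$

The range of $B_{c,w}$ lies in the span of the spikes of index at most $c$. The range of $F_{c+w+1,w}$ lies in the span of those of index greater than $c$. Multiplying by $\alpha_k$, summing, and using bounded overlap, we get

$$D_wZ-Z=\sum_cB_{c,w}Z_c^++\sum_cF_{c+w+1,w}Z_c^-, \tag{8}$$

where $Z_c^+=\sum_{c<k\le c+d}\alpha_k\phi_k$ and $Z_c^-=\sum_{c-d<k\le c}\alpha_k\phi_k$.

Suppose that orthogonal projections $E_c$ sum to $D_w$. For any vectors $v_c$ and any unit vector $h$, Cauchy–Schwarz and Theorem 1 give

$$\Big\langle\sum_cE_cv_c,h\Big\rangle^2\le\Big(\sum_c\|E_cv_c\|^2\Big)\langle D_wh,h\rangle\le\kappa_d\sum_c\|E_cv_c\|^2 .$$

By (7), this applies to both sums in (8). Hence

$$\|D_wZ-Z\|^2\le2\kappa_d\sum_c\Big(\|B_{c,w}Z_c^+\|^2+\|F_{c+w+1,w}Z_c^-\|^2\Big).$$

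For fixed $c$, the $B_{c,w}$ are the successive differences of the increasing projections $\mathcal P_{[c-w,c]}$. They are thus mutually orthogonal. The same holds for the $F_{c+w+1,w}$, which are the successive differences of $\mathcal P_{[c+1,c+1+w]}$. Summing over $w$,

$$\sum_w\|D_wZ-Z\|^2\le2\kappa_d\sum_c\big(\|Z_c^+\|^2+\|Z_c^-\|^2\big).$$

Each $Z_c^\pm$ has at most $d$ terms, and each $\alpha_k$ occurs for $d$ values of $c$. Hence $\sum_c\|Z_c^\pm\|^2\le d^2|\alpha|^2$ for either sign, which proves (6). $\square$

**Corollary 3.1.** *For a $d$-local train, any input $X$, any $Z=\sum_k\alpha_k\phi_k$, and any set $\mathcal W$ of $W$ window sizes,*

$$\Big(\frac1W\sum_{w\in\mathcal W}\|D_wX-X\|^2\Big)^{1/2}\le(\kappa_d-1)\|X-Z\|+2d\sqrt{\frac{\kappa_d}{W}}\;|\alpha| .$$

**Proof:** Write $D_wX-X=(D_w-I)(X-Z)+(D_wZ-Z)$. Use $\|D_w-I\|\le\kappa_d-1$, Minkowski's inequality, and (6). $\square$

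The next corollary is a windowed counterpart of the Perfect Reconstruction Theorem of [1]. It requires independence only of the spikes that make up the signal. The other spikes may be arbitrarily redundant.

**Corollary 3.2.** *Let $X$ lie in the span of a subset of a $d$-local train, and let the Gram matrix of that subset have least eigenvalue $\sigma>0$. For every $\epsilon>0$, we have $\|D_wX-X\|\le\epsilon\|X\|$ for all but at most $4\kappa_dd^2/(\sigma\epsilon^2)$ values of $w$, regardless of $N$.*

**Proof:** The coefficients of $X$ on the subset satisfy $|\alpha|^2\le\|X\|^2/\sigma$. Apply (6). $\square$

**Corollary 3.3.** *For an infinite $d$-local train $\phi_1,\phi_2,\dots$ and any $X$, the series (1) converges. As $w\to\infty$, $D_wX$ converges in norm to the projection of $X$ onto the closed span of the spikes.*

**Proof:** The partial sums are increasing positive operators bounded by $\kappa_d$, so they converge strongly. If $Z$ is a combination of $\phi_1,\dots,\phi_M$, then $D_wZ$ involves only indices $n\le M+w+d$. Applying (6) to finite initial segments shows that it holds for the infinite train, so $D_wZ\to Z$. Uniform boundedness extends this to the closed span. Every $D_w$ vanishes on its orthogonal complement. $\square$

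## VII. Gammatone Kernels

The experiments in [1] use gammatones. Untruncated, these are multiples of

$$s^{\nu-1}e^{-2\pi bs}\cos(2\pi fs+\varphi)\qquad(s\ge0),$$

with $b>0$ and integer order $\nu\ge1$, and they vanish for $s<0$. All spikes then overlap, but they interact through a space of fixed dimension.

Let $\mathcal E\subset L^2(0,\infty)$ be spanned by the functions $\Phi^j(\cdot+s)$, for $1\le j\le m$ and $s\ge0$. For kernels of order at most $\nu$, we have $\dim\mathcal E\le2\nu m$. For $\Delta>0$, define

$$\rho(\Delta)=\max\{\|g(\cdot+\Delta)\|:\ g\in\mathcal E,\ \|g\|=1\}.$$

Then $\rho(\Delta)<1$, because a nonzero element of $\mathcal E$ is analytic and cannot vanish on $(0,\Delta)$.

**Theorem 4 (Gammatone Theorem).**

*(a) Suppose that every block $(P_{ik})_{i<c\le k}$ has rank at most $r$. Then*

$$\sum_j(\sqrt{\lambda_j}-1)^2\le\frac{2rN}{w+1}.$$

*For untruncated gammatones, the hypothesis holds with $r=\dim\mathcal E$ for arbitrary spike times.*

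*(b) For untruncated gammatones, with this $r$, suppose also that $t_{n+w+1}-t_n\ge\Delta>0$ whenever both spikes exist. Then*

$$\|D_w\|\le(r+1)\Big(3+\frac2{1-\rho(\Delta)}\Big).$$

For example, take 50 kernels of order four and $w=15000$, the largest window in [1]. Part (a) bounds the sum by $0.054N$, whatever the refractory period.

**Proof:** (a) For gammatones and $k\ge c$, the function $s\mapsto\phi_k(t_c-s)$ on $(0,\infty)$ belongs to $\mathcal E$. Spikes of index below $c$ vanish after time $t_c$. This proves the rank bound.

In general, put $c_p=1+p(w+1)$ and $J_p=\mathcal N\cap[c_p,c_p+w]$, for those $p\ge0$ with $c_p\le N$. For $a$ supported on $J_p$, write $Y^-=Y_{<c_p}$ and $Y^+=Y-Y^-$. Let $V'_p$ consist of those $a$ for which $Y^+$ is orthogonal to every spike of index below $c_p$. This imposes at most $r$ linear conditions, and none if $p=0$. Hence

$$\sum_p\dim V'_p\ge|\mathcal N|-rN/(w+1).$$

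Lemma 1, with the cut $c_p$ for every $n\in J_p$, gives (3) on $V'_p$. The spaces $H'_p=\{Y^+(a):a\in V'_p\}$ are mutually orthogonal, and $Y^-\perp H'_p$. The trace norm argument of Theorem 2, applied to $V'_p$ and $H'_p$, proves (a).

(b) Put $Y_p=Y(a_{J_p})$ for an arbitrary $a$. Since (3) holds on a subspace of codimension at most $r$, the argument of Lemma 2(b) gives $\|Y_p\|^2\le(r+1)|a_{J_p}|^2$.

Let $l\ge p+2$. The function $Y_p$ vanishes after time $t_{c_{p+1}}$. The function $Y_l$ involves only spikes of index greater than $c_{l-1}$, so $s\mapsto Y_l(t_{c_{l-1}}-s)$ belongs to $\mathcal E$. Moreover, $t_{c_{l-1}}-t_{c_{p+1}}\ge(l-p-2)\Delta$. Since $\mathcal E$ is invariant under $g\mapsto g(\cdot+\Delta)$,

$$|\langle Y_p,Y_l\rangle|\le\rho(\Delta)^{\,l-p-2}\|Y_p\|\|Y_l\| .$$

Use Cauchy–Schwarz for adjacent blocks, and then $2\|Y_p\|\|Y_l\|\le\|Y_p\|^2+\|Y_l\|^2$ for all pairs. This yields

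$$\|Y(a)\|^2\le\Big(3+\frac2{1-\rho(\Delta)}\Big)\sum_p\|Y_p\|^2,$$

which proves (b). $\square$

## VIII. Tightness of the Bounds

The lower bounds below concern the class of all $d$-local trains. We do not claim that any particular kernel bank attains them.

**Theorem 5 (Tightness Theorem).** *Let $d\ge1$, $w\ge0$, $M\ge1$ and $N=ML$. There is a sequence of linearly independent $d$-local trains of length $N$ along which the eigenvalues of $\Gamma$ converge to*

$$d+1\ \ (M\text{ times}),\qquad1\ \ (wM\text{ times}),\qquad0\ \ (dM\text{ times}),$$

*and $\|D_w\phi_1-\phi_1\|\to d$.*

**Proof:** See Appendix A. $\square$

For every $w$, the best constant in Theorem 1 therefore lies between $d+1$ and $\kappa_d$. The left side of (5) can approach $2(d+1-\sqrt{d+1})N/L$. In both cases, the ratio of the upper to the lower bound tends to 1 as $d\to\infty$.

The last assertion of Theorem 5 shows that the exceptional windows in Corollary 3.2 are unavoidable. Any prescribed $w$ can fail on a signal consisting of one spike.

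The order $d^3$ in (6) is also optimal. Take $d+1$ identical spikes, with every $\alpha_k=1$. The term $w=0$ alone equals $d^2(d+1)|\alpha|^2$.

Finally, these results cannot be reached by proving that each update is accurate. Appendix B gives trains with $d=1$, uniformly independent of their own past, in which almost half of the windowed updates are far from the exact ones.

## IX. Conclusion

Bounded overlap alone makes the windowed decoder of [1] uniformly bounded, close to optimal in most directions, and convergent for every signal. Uniform independence is needed for none of these properties, and the refractory mechanism supplies bounded overlap for kernels of finite support.

The stability proved here concerns the map from signal to reconstruction, for a given train and in exact arithmetic. Errors added directly to the threshold values can still be amplified by an ill-conditioned window. We leave open whether $\kappa_d$ can be replaced by $d+1$.

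## Appendix A: Proof of Theorem 5

The construction uses the recursive residuals [11] of a linear regression on a moving window.

Let $e_{1-d},\dots,e_N$ be orthonormal, and let $b_{1-d},\dots,b_N\in\mathbb R^d$. For an interval $J$ of indices, define

$$R(J)=\Big\{\sum_{k\in J}y_ke_k:\ \sum_{k\in J}y_kb_k=0\Big\}.$$

Suppose first that any $d$ of the $b_k$ are linearly independent. For $1\le n\le N$, let $\phi_n$ be a unit vector in the line $R([n-d,n])$. These vectors form a $d$-local train. Each has a nonzero $e_n$ coefficient, so they are linearly independent. By counting dimensions, $\phi_l,\dots,\phi_n$ span $R([l-d,n])$.

Put $I_n=[\max(1,n-w)-d,\ n]$. Writing $\mathcal P_R$ for the projection onto a subspace $R$, we obtain

$$D_w=\sum_{n=1}^N\big(\mathcal P_{R(I_n)}-\mathcal P_{R(I_n\setminus\{n\})}\big). \tag{9}$$

The $n$th summand is defined for every choice of the $b_k$. It is continuous at any choice for which the $b_k$ with $k\in I_n\setminus\{n\}$ span $\mathbb R^d$.

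Now consider the following $L$-periodic choice, with $\eta>0$:

- $b_{1-d},\dots,b_0$ are the standard basis vectors;
- $b_1=-\eta(1,\dots,1)$;
- $b_2=\dots=b_{w+1}=0$.

A period contains $d+1$ nonzero vectors, any $d$ of which span $\mathbb R^d$. Each $I_n\setminus\{n\}$ either contains $[1-d,0]$ or consists of $L-1$ consecutive indices. The continuity condition therefore holds.

If $b_n=0$, the $n$th summand of (9) is the projection onto $e_n$.

If $b_n\ne0$, then $I_n$ contains each of the $d+1$ nonzero vectors exactly once. Let $s\equiv1\pmod L$ be the position of the small one, and let $k_1,\dots,k_d$ be the other positions. The space $R(I_n\setminus\{n\})$ is spanned by those $e_k$, $k\in I_n$, with $b_k=0$. The summand is thus the projection onto

$$e_s+\eta(e_{k_1}+\dots+e_{k_d}).$$

Each $s=1+pL$ with $0\le p<M$ arises for exactly $d+1$ values of $n$, namely $s$ and $s+w+1,\dots,s+w+d$. As $\eta\to0$, the right side of (9) therefore tends to

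$$\sum_{p=0}^{M-1}\Big((d+1)\,e_{1+pL}e_{1+pL}^T+\sum_{k=2}^{w+1}e_{k+pL}e_{k+pL}^T\Big).$$

For each $\eta$, perturb the $b_k$ into general position so slightly that every summand changes by at most $\eta$ in norm. The resulting decoders have the same limit. The eigenvalues of $\Gamma$ are the $N$ largest eigenvalues of $D_w$, so they converge as claimed.

The first summand is the projection onto $\phi_1$. Hence $\phi_1\to e_1$ after a choice of sign, and $D_w\phi_1-\phi_1\to d\,e_1$. $\square$

## Appendix B: Failure of the Individual Updates

Let $e_{-M},\dots,e_M$ be orthonormal, and put $b_k=2^{|k|}$. For $-M<n\le M$, let $\phi_n$ be the normalization of $b_{n-1}e_n-b_ne_{n-1}$. This train is 1-local.

The $e_n$ coefficient of $\phi_n$ is at least $1/\sqrt5$, and $e_n$ is orthogonal to all earlier spikes. Every spike is thus at distance at least $1/\sqrt5$ from the span of its predecessors, so Assumption 1 of [1] holds.

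Orthogonalizing $\phi_n$ against $\phi_{l+1},\dots,\phi_{n-1}$ gives a multiple of

$$e_n-\frac{b_n}{\sigma}\sum_{k=l}^{n-1}b_ke_k,\qquad\sigma=\sum_{k=l}^{n-1}b_k^2 .$$

After normalization, its squared $e_n$ coefficient is $\sigma/(\sigma+b_n^2)$.

Let $w<n<M$. For the windowed update, $l=n-w-1\ge0$. Then $\sigma<b_n^2/3$, and the squared coefficient is below $1/4$. For the exact update, $l=-M$. Then $\sigma\ge4b_n^2$, and the squared coefficient is at least $4/5$.

The two updates therefore differ by more than $1/2$ in norm on the unit input $e_n$. This happens for $M-w-1$ of the $2M$ spikes, although Theorem 2 gives $\sum_j(\sqrt{\lambda_j}-1)^2\le2N/(w+2)$ for the same train.
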